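# A short proof of sublinear closeness testing with unequal sample lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—*Generalized closeness testing* asks whether two samples of unequal lengths come from the same distribution or from two distant ones. Acharya, Jafarpour, Orlitsky, and Suresh gave sublinear sample lengths that suffice for this task. We give a short, self-contained proof of their theorem, including its constants. The test computes one weighted inner product, and the only variance formula needed is that of a sample mean. The same proof yields the optimal sample complexity.**

## I. Introduction

Let $p$ and $q$ be unknown distributions over $k$ symbols such that either $p=q$ or $\|p-q\|_1\ge\delta$. Given a long sample from $p$ and a shorter one from $q$, we wish to tell which case holds.

The problem arises in outlier detection, where many sources share one distribution. Their samples can be pooled, while each suspected outlier supplies only its own. Motivated by this application, Acharya, Jafarpour, Orlitsky, and Suresh [1] showed how lengthening the first sample allows the second to be shortened, even when both lengths are below $k$.

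We prove their main theorem in a stronger form. The argument takes two short lemmas and Chebyshev's inequality. It does not partition or split the symbols, use Poisson sampling, compute moments beyond the second, or call another tester.

## II. Related work

### A. Closeness testing

For equal lengths, [2] gave the first sublinear test and [3] found the optimal sample complexity. For unequal lengths, [1] grouped the symbols into logarithmically many classes and tested each class separately. [4] obtained the optimal tradeoff for $\delta>k^{-1/12}$, and Diakonikolas and Kane [5] obtained it for all $\delta$. Small error probabilities were treated in [6], and [7] gave another proof of the equal-length result there.

The simplest earlier proof we know is that of [5, Proposition 2.11]. It has three parts.

1. A preliminary sample is used to split each symbol into several, which makes the $\ell_2$ norm of one distribution small.
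2. The other norm may remain large, so both norms are estimated by a separate algorithm, quoted from earlier work.
3. If the estimates are comparable, the $\ell_2$ tester of [3] is run. Its analysis uses Poisson sampling and Poisson moments up to order four.

### B. Sources of the present proof

From the first part of [5] we keep the idea of dividing by one plus a preliminary count. Lemma 4 is a fixed-length version of the estimates there. Using held-out counts as weights, in place of splitting symbols, appears in the permutation test of [8, Section 8.2]. Add-one weights are also used for independence testing in [9].

The second part is replaced by the triangle inequality, which [10] uses for the same purpose in likelihood-free testing. The third is replaced by a product of two independent estimates, a familiar sample-splitting device (see, *e.g.,* [11]).

Thus the optimal rate and the individual devices are known. Our contribution is a combination of them that leaves very little to compute. Its key step is Lemma 5, a three-line counterpart of the variance bound in [3]. It holds for fixed sample lengths and expresses both the mean and the variance bound in one weighted norm.

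## III. Notation and mathematical model

Distributions are vectors indexed by $[k]=\{1,\ldots,k\}$, and all samples are independent. For a sample of length $n$ from $p$, the multiplicity of symbol $i$ is $\mu(i)$, and $\hat p(i)=\mu(i)/n$. The parameters $n_1,n_2$ are positive integers. We assume $k\ge2$ and $0<\delta\le2$, since no two distributions are $\delta$ apart when $k=1$ or $\delta>2$. The base of $\log$ may be $e$ or $2$.

**Closeness testing:** A test observes samples from $p$ and $q$ and outputs `same` or `diff`. It has error $\le\epsilon$ if it outputs `diff` with probability $\le\epsilon$ whenever $p=q$, and outputs `same` with probability $\le\epsilon$ whenever $\|p-q\|_1\ge\delta$.

**Outlier detection:** Among $m$ distributions, all but at most $b$ equal an unknown $p$. The others, the *outliers*, are at $\ell_1$ distance $\ge\delta$ from $p$. A detector observes $n$ samples from each distribution and errs unless it outputs exactly the set of outliers.

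## IV. Results

The main theorem of [1] is the following guarantee.

*Theorem 1 ([1, Theorem 2]):* Suppose that
$$n_1\ge n_2,\qquad n_2\sqrt{n_1}\ge 512\,\frac{k\log^{3/2}k}{\delta^3},\qquad n_2\ge128\,\frac{\sqrt{k\log k}}{\delta^2}.$$
Then $4n_1$ samples from $p$ and $2n_2$ samples from $q$ suffice to test closeness with error $\le1/4$.

In [1] the guarantee is stated for a particular algorithm. We achieve it with a different one, Product test (see also Section VI-C), under a weaker hypothesis.

*Theorem 2:* Let $n_1\ge n_2$ and $n_0\stackrel{\text{def}}{=}\min(n_1,k)$. If
$$n_2\sqrt{n_0}\ge\frac{80k}{\delta^2},\tag{1}$$
then Product test has error $\le1/4$. It uses at most $3n_1$ samples from $p$ and $2n_2$ samples from $q$.

Theorem 1 follows at once. Since $\log k\ge\ln2$ and $\delta\le2$, its hypotheses give $n_2\sqrt{n_1}\ge147k/\delta^2$ and $n_2\sqrt k\ge106k/\delta^2$, and hence (1). The tradeoff (1) is optimal up to the constant [4], [5].

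The reduction in [1] then gives an outlier detector.

*Corollary 3:* Let $1\le b\le m/12$ and
$$N\stackrel{\text{def}}{=}\max\left(\frac{k^{2/3}b^{1/3}}{\delta^{4/3}m^{1/3}},\ \frac{\sqrt k}{\delta^2}\right).$$
If $n\ge2300\,N\ln(4m)$, then there is an outlier detector with error $\le1/3$.

This implies [1, Corollary 3], whose sample requirement is at least $6000\cdot2^{-2/3}(\ln2)\,N\ln(4m)>2300\,N\ln(4m)$.

## V. Ancillary results

### A. A weighted norm

Take $n_0\le k$ samples from $p$ and let $a(i)=1+\mu(i)$. For $u,v\in\mathbb R^k$ define
$$\langle u,v\rangle\stackrel{\text{def}}{=}\sum_i\frac{u(i)v(i)}{a(i)},\qquad \|u\|^2\stackrel{\text{def}}{=}\langle u,u\rangle.$$
In this random norm, distant distributions stay apart while $p$ is small.

*Lemma 4:* For every outcome of $a$, $\|p-q\|^2\ge\|p-q\|_1^2/(2k)$. Moreover, $\mathbb E\|p\|^2\le1/n_0$.

*Proof:* The first claim is the Cauchy–Schwarz inequality, as $\sum_ia(i)=k+n_0\le2k$. For the second, $\mu(i)$ is binomial and $\frac1{j+1}\binom{n_0}{j}=\frac1{n_0+1}\binom{n_0+1}{j+1}$, so
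$$\mathbb E\left[\frac{p(i)}{a(i)}\right]=\frac1{n_0+1}\sum_{j=0}^{n_0}\binom{n_0+1}{j+1}p(i)^{j+1}(1-p(i))^{n_0-j}\le\frac1{n_0+1}.$$
Multiply by $p(i)$ and sum over $i$. ∎

### B. Sample means

Let $U=\hat p-\hat q$ be computed from $n_2$ samples of each distribution, and put
$$d\stackrel{\text{def}}{=}p-q,\qquad s\stackrel{\text{def}}{=}\frac{p+q}{n_2}.$$
Then $\mathbb E[U]=d$. For a fixed $f\in\mathbb R^k$, the sum $\sum_if(i)U(i)$ is the average of $f$ over one sample minus its average over the other. An average of $n_2$ *i.i.d.* terms has variance at most their second moment divided by $n_2$. Hence
$$\mathrm{Var}\Big(\sum_if(i)U(i)\Big)\le\sum_if(i)^2s(i).\tag{2}$$

## VI. Sublinear closeness test

> **Algorithm Product test**
>
> **Input:** $n_0+2n_2$ samples from $p$ and $2n_2$ samples from $q$
>
> **Output:** `same` or `diff`
>
> 1) From the first $n_0$ samples of $p$, compute $a(i)=1+\mu(i)$.
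> 2) From $n_2$ unused samples of each distribution, compute $U=\hat p-\hat q$. From the remaining samples, compute an independent copy $V$ of $U$.
> 3) Let $Z=\langle U,V\rangle$ and $\tau=\dfrac4{n_2\sqrt{n_0}}$. Output `diff` if $Z>\tau$, and `same` otherwise.

### A. Outline

The test uses $n_0+2n_2\le3n_1$ samples from $p$ and does not need to know $\delta$.

The statistic $Z$ estimates $\|d\|^2$. It is linear in each of $U$ and $V$, so (2) suffices to bound its variance in terms of $\|d\|$ and $\|p+q\|$. We then write $p+q=2p-d$. The first term is small by Lemma 4, and the second can be large only when the mean $\|d\|^2$ is large too.

### B. Proof of Theorem 2

*Lemma 5:* For fixed $a$,
$$\mathbb E[Z]=\|d\|^2\qquad\text{and}\qquad\mathrm{Var}(Z)\le2\|s\|\,\|d\|^2+\|s\|^2.$$

*Proof:* By independence, $\mathbb E[Z\mid V]=\langle d,V\rangle$, which has mean $\|d\|^2$. By the law of total variance,
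$$\begin{aligned}
\mathrm{Var}(Z)&=\mathrm{Var}(\langle d,V\rangle)+\mathbb E\big[\mathrm{Var}(Z\mid V)\big]\\
&\overset{(a)}{\le}\sum_i\frac{s(i)}{a(i)^2}\Big(d(i)^2+\mathbb E[V(i)^2]\Big)\\
&\overset{(b)}{\le}2\sum_i\frac{s(i)}{a(i)}\cdot\frac{d(i)^2}{a(i)}+\sum_i\Big(\frac{s(i)}{a(i)}\Big)^2.
\end{aligned}$$
For $(a)$, apply (2) to $V$ with $f(i)=d(i)/a(i)$, and to $U$, given $V$, with $f(i)=V(i)/a(i)$. For $(b)$, apply (2) to $V$ with $f$ the indicator of $i$, which gives $\mathbb E[V(i)^2]\le d(i)^2+s(i)$.

Since $a(i)\ge1$, the last sum is at most $\|s\|^2$. In particular every $s(i)/a(i)\le\|s\|$, so the sum before it is at most $\|s\|\,\|d\|^2$. ∎

In each of the two cases we now apply Chebyshev's inequality given $a$, and then average over $a$.

**Case $p=q$:** Here $d=0$ and $s=2p/n_2$, so by Lemmas 5 and 4,
$$\Pr(Z>\tau)\le\frac{\mathbb E\|s\|^2}{\tau^2}=\frac{n_0\,\mathbb E\|p\|^2}{4}\le\frac14.$$

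**Case $\|p-q\|_1\ge\delta$:** By Lemma 4 and (1), for every $a$,
$$\|d\|^2\ge\frac{\delta^2}{2k}\ge\frac{40}{n_2\sqrt{n_0}}=10\tau.\tag{3}$$
The test therefore errs only if $Z$ falls at least $0.9\|d\|^2$ below its conditional mean. With $\beta\stackrel{\text{def}}{=}\|s\|/\|d\|^2$, Lemma 5 gives
$$\Pr(Z\le\tau)\le\frac{\mathbb E[2\beta+\beta^2]}{0.81}.$$
Since $n_2s=2p-d$, we have $n_2^2\|s\|^2\le8\|p\|^2+2\|d\|^2$. Hence by (3),
$$\beta^2\le\frac{8\|p\|^2}{n_2^2\|d\|^4}+\frac{2}{n_2^2\|d\|^2}\le\frac{n_0\|p\|^2}{200}+\frac{\sqrt{n_0}}{20n_2}.$$
The first term has mean at most $1/200$ by Lemma 4. The second is at most $1/400$, because (1) gives $n_2\sqrt{n_0}\ge20k\ge20n_0$. Thus $\mathbb E[\beta^2]\le0.0075$ and $\mathbb E[\beta]\le\sqrt{0.0075}<0.09$, so
$$\Pr(Z\le\tau)\le\frac{0.18+0.0075}{0.81}<\frac14.$$
This proves Theorem 2, and with it Theorem 1. ∎

### C. A remark on the algorithm of [1]

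We stated Theorem 1 without naming an algorithm because the thresholds printed in [1] need adjustment. The following example uses the notation of [1] and plays no part in our proof.

Take $\delta=1$, $n_1\sim k^{0.9}$, $n_2\sim k^{0.8}$, and even $k\to\infty$. Let $p$ spread mass $1/3$ evenly over a set $H$ of even size, with probabilities $\sim1.2c/n_1$, and mass $2/3$ evenly over the other symbols. Let $q=2p$ on half of each group and $q=0$ elsewhere, so that $\|p-q\|_1=1$.

Since $c\ge32\log^2k$, Chernoff bounds show that with probability tending to one, $M_0=H$, $S=[k]\setminus H$, and the other classes are empty. By [1, Lemma 7], the two $\ell_2$ statistics have means $\sim0.4c/n_1$ and $\sim4/(9k)$, and standard deviations of smaller order. Their thresholds are $c/(2n_1)$ and $1/(2k)$, so that algorithm outputs `same` with probability tending to one.

## VII. Sublinear outlier detector

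We prove Corollary 3 by the pooling reduction of [1]. Choose $g=\lfloor m/(12b)\rfloor\ge m/(24b)$ distinct indices uniformly at random, declare them not to be outliers, and pool their samples. With probability at least $1-gb/m\ge11/12$, all of them have distribution $p$. Condition on such a choice.

Set $n_2=\lceil80N\rceil$ and $n_1=gn_2$. Then $n_2\sqrt k\ge80k/\delta^2$ and
$$n_2\sqrt{n_1}\ge(80N)^{3/2}\sqrt g\ge\frac{80^{3/2}}{\sqrt{24}}\cdot\frac{k}{\delta^2}\ge\frac{80k}{\delta^2},$$
so (1) holds. Test each remaining index against the pool $R=\lceil8\ln(4m)\rceil$ times, using fresh samples in each round, and take the majority. By Hoeffding's inequality, each index is misjudged with probability at most $e^{-R/8}\le1/(4m)$. The total error is therefore at most $1/12+1/4=1/3$.

Within a round all indices are compared with the same pooled samples, so a round takes at most $3n_2$ samples from each distribution. As $N>1/3$, we have $n_2\le83N$. Also $R\le9\ln(4m)$, so $3n_2R\le2300\,N\ln(4m)$. ∎
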